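# Tight Running Times for Estimating the Distance to Calibration with Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance to calibration measures how far a predictor must move to become perfectly calibrated. Efficient estimators determine it only up to a square root. When the data distribution is fully known, exact computation is NP-hard and an approximation scheme exists. This leaves open whether there is a fully polynomial scheme, or any efficient way to improve on the square root. We show that neither exists unless P = NP, and we determine how much time is needed. For every fixed $\theta\in(1/2,1]$, separating distance at most $\alpha$ from distance at least $2\alpha^\theta$ takes time $\exp(\alpha^{-(\theta-1/2)\pm o(1)})$. Additive error $\epsilon$ takes time $\exp(\epsilon^{-1\pm o(1)})$. The algorithms also work from polynomially many soft-labeled samples, whatever the domain size. The matching lower bounds assume the Exponential Time Hypothesis and hold even for noiseless labels.

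## 1 Introduction

Calibration asks that a predicted probability match the frequency of the predicted event. Let $x$ be drawn from a distribution $w$ on a finite domain $\mathcal X$, let $Y\in\{0,1\}$ be its label, and let $\eta_x=\Pr(Y=1\mid x)$ be its soft label. A predictor $g:\mathcal X\to[0,1]$ is calibrated if $\mathbb E[Y\mid g]=g$. Błasiok et al. [1] proposed the following ground truth for the miscalibration of a predictor $f$:
$$
\operatorname{dist}(w,\eta,f)=\min_{g\text{ calibrated}}\mathbb E|f-g| .
$$

They also identified a quadratic barrier. From prediction-label pairs, one can separate $\operatorname{dist}\le\alpha$ from $\operatorname{dist}\ge5\sqrt\alpha$ in time $\operatorname{poly}(1/\alpha)$. Such pairs carry too little information to improve the exponent $1/2$.

This obstruction disappears when $w$ and $\eta$ are given. In that setting, Qiao [2] proved that exact computation is NP-hard and gave a polynomial-time approximation scheme. To our knowledge, two questions remained open. Can additive error $\epsilon$ be reached in time polynomial in $1/\epsilon$? Can an efficient algorithm use full information to improve the exponent $1/2$ at all?

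We answer both negatively, with matching bounds under the Exponential Time Hypothesis (ETH). In the table, $\theta\in(1/2,1]$, $C>1$ and $\delta\in(0,1)$ are arbitrary constants, and polynomial dependence on the input length is omitted.

| Task | Time achieved | Time ruled out under ETH |
|---|---|---|
| $\operatorname{dist}\le\alpha$ versus $\operatorname{dist}\ge C\alpha^\theta$ | $\exp O(\alpha^{-(\theta-1/2)}\log^3\frac1\alpha)$ | $\exp O(\alpha^{-(\theta-1/2)(1-\delta)})$ |
| Additive error $\epsilon$ | $\exp O(\epsilon^{-1}\log\frac1\epsilon)$ | $\exp O(\epsilon^{-(1-\delta)})$ |

For the algorithms, we first replace the calibration constraint by a penalty (Lemma 3.1) and compress the domain to $O(\epsilon^{-2})$ points (Lemma 3.3). We then sweep across the prediction values, recording short moves exactly and long moves approximately (Theorem 4.2). The same compression shows that $O(\epsilon^{-4})$ soft-labeled samples determine the distance to within $\epsilon$ (Theorem 4.4).

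For the lower bounds, we construct a packing problem with a constant gap whose integers are only slightly larger than the number of items (Lemma 5.1). Embedding it at an adjustable scale (Proposition 5.2) gives both rows of the table (Theorem 5.3). Soft labels therefore remove the statistical cause of the quadratic barrier, but a computational barrier remains at the same exponent.

**Related Work**: The closest work is that of Qiao [2]. Besides the results above, it gives an exact algorithm for uniform $w$ with noiseless labels, improving on [3]. It also shows that two-sided estimation from hard labels needs a sample size polynomial in $|\mathcal X|$. Its positive results sparsify the distribution and the target predictor, as does our Section 3. Other work studies fast testing for a relaxed distance [4], statistical inapproximability of the upper distance [5], integrality gaps [6], and the distance to multicalibration [7]. Bounding the distance by movement plus calibration error is a known device [1, 8]. Ishida et al. [9] used soft-label access to estimate the Bayes error.

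Our algorithm uses vertex rounding [10] and rounding into types [11], and its hubs resemble Arora's portals [12]. Our reduction combines a graph-balancing gadget in the style of [13], Beneš routing [14], and Behrend's convexity argument [15]. Layered gadgets and progression-free sets were used earlier to keep numbers small in ETH lower bounds for scheduling [16, 17]. Lemma 5.1 follows that approach, and we prove the form we need.

## 2 Notations and Assumptions

An instance is a triple $I=(w,\eta,f)$. It is *noiseless* if every $\eta_x\in\{0,1\}$. In the *explicit model*, its entries are given as rationals of total length $|I|$. In the *soft-label model*, we receive independent triples $(x,f_x,\eta_x)$ with $x\sim w$. There, $x$ serves only to recognize repeated points. Powers of two may have negative exponents, and $[B]=\{0,\dots,B-1\}$.

**Definition 2.1** (Tasks). Fix rational constants $\theta\in(1/2,1]$ and $C>1$, and let $\epsilon,\alpha\in(0,1/2]$.

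1. $\mathrm{Est}(\epsilon)$: output a number within $\epsilon$ of $\operatorname{dist}(I)$.
2. $\mathrm{Test}(\alpha)$: decide whether $\operatorname{dist}(I)\le\alpha$ or $\operatorname{dist}(I)\ge C\alpha^\theta$, given that one of them holds.

**Assumption 2.2** (ETH, in its sparsified form [18]). Satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$.

Only the exponential lower bounds use this assumption. The Appendix contains the proofs.

## 3 Closest Calibrated Predictors

Fix a power of two $q\ge4$ and let $G=\{0,1/q,\dots,1\}$. An *assignment* $z$ gives each point $x$ a distribution $(z_{xv})_{v\in G}$. It is *integral* if all these distributions are point masses, and we then write it as a map $h:\mathcal X\to G$. For a *price* $c:[0,1]^2\to[0,6]$, rational on $G^2$, define
$$
\Phi^I_c(z)=\sum_{x,v}w_xz_{xv}\,c(f_x,v)+\sum_{v\in G}\Big|\sum_xw_xz_{xv}(\eta_x-v)\Big| .
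$$
The first term is the *movement cost*, and the sum inside the absolute value is the *residual* at $v$. We omit the subscript when $c(f,v)=|f-v|$. The definition applies to any nonnegative weights.

Let $I'$ be $I$ with $f$ and $\eta$ rounded to the nearest points of $G$.

**Lemma 3.1** (Penalized form).

1. Recalibration: From any $h:\mathcal X\to G$, one can compute a predictor $g$, calibrated for $I$, with $\mathbb E|f-g|\le\Phi^{I'}(h)+1/q$.
2. Rounding: If $g$ is calibrated for $I$ and $h$ is its rounding to $G$, then $\Phi^{I'}(h)\le\mathbb E|f-g|+2/q$.

Points of small weight can be treated as divisible.

**Lemma 3.2** (Light points). Suppose $z$ is integral outside a set of points that each have weight at most $\tau$. Then one can compute in polynomial time an integral $h$ with $\Phi_c(h)\le\Phi_c(z)+8(q+2)\tau$.

In particular, if every weight is at most $\epsilon^2$, linear programming gives additive error $O(\epsilon)$. The difficulty lies in the heavier points, and there are few of them.

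**Lemma 3.3** (Compression). In time $\operatorname{poly}(|I|,q)$, one can construct a weighted instance $J$ with these properties.

1. Size: It has at most $3q^2$ points. Its predictions and soft labels lie in $G$. Its weights are multiples of $q^{-3}$ and sum to at most one.
2. Transfer: For every price $c$, an integral assignment of either $I'$ or $J$ can be converted in polynomial time into an integral assignment of the other, increasing $\Phi_c$ by $O(1/q)$.

## 4 Estimating the Distance Using Soft Labels

We first give the algorithm in the explicit model, and then show that a small sample can replace the distribution.

### 4.1 Sweeping the Prediction Values

A dynamic program that stores all $q+1$ residuals minimizes $\Phi^J$ in time $q^{O(q)}$. We can store much less when $\operatorname{dist}(I)\le\alpha\le\epsilon$. Moves shorter than $W$ affect only about $W/\epsilon$ residuals at a time. Longer moves involve total weight at most $\alpha/W$, so their residuals need only about $\alpha/(W\epsilon)$ levels of precision. At $W=\sqrt\alpha$, both counts equal $\sqrt\alpha/\epsilon$.

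To make this precise, let $W\ge1/q$ and $\sigma,\zeta\le1$ be powers of two. Points of $J$ with weight zero are ignored.

A *hub* is a pair $(D,u)$, where $D\in\{W,2W,4W,\dots\}$ is at most one and $u\in[0,1]$ is a multiple of $D$. It is *near* a position $v$ if $|u-v|\le2D$.

Consider a point $x$ with $2^j\le w_x<2^{j+1}$ and a hub near $f_x$. Let $\tilde w$ be $w_x$ rounded down to a multiple of $\sigma2^j$. Let $\tilde r$ be $w_x(\eta_x-u)$ rounded toward zero to a multiple of $\zeta2^j$. The *type* of $x$ at this hub is $t=(D,u,\tilde w,\tilde r)$. We use only types that arise in this way.

A *plan* starts with counters $R_v=0$ for $v\in G$ and $N_t=0$ for every type $t$. It makes the following decisions.

1. For each point $x$, choose one of two actions.
   - *Direct move* to some $v\in G$ with $|f_x-v|<W$: pay $w_x|f_x-v|$ and add $w_x(\eta_x-v)$ to $R_v$.
   - *Deposit* at a hub $(D,u)$ near $f_x$: pay $w_x|f_x-u|+\zeta w_x$ and add one to the counter of its type.
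2. For each $v\in G$ and each type $t$ whose hub is near $v$, *withdraw* some number $n\in\{0,\dots,3q^2\}$ of points. Pay $n(1+2\sigma)\tilde w|u-v|$, subtract $n$ from $N_t$, and add $n(\tilde r+\tilde w(u-v))$ to $R_v$.

A plan is valid if every $N_t$ ends at zero. Its cost is the sum of its payments plus $\sum_v|R_v|$.

**Lemma 4.1** (Sweep). A cheapest valid plan can be found in time $q^{O(Wq+\log^2q/(\sigma\zeta))}$. It yields an integral $h$ such that $\Phi^J(h)\le\Phi_c^J(h')$ for every integral $h'$, where
$$
c(f,v)=|f-v|+\big(3\sigma|f-v|+2\zeta\big)\,\mathbb I(|f-v|\ge W). \tag{1}
$$

**Theorem 4.2** (Running time). Let $\epsilon\in(0,1/2]$ and $\alpha\in[\epsilon^2,1]$. There are deterministic algorithms that always return a calibrated predictor $g$ and have the following guarantees.

1. Arbitrary distance: $\mathbb E|f-g|\le\operatorname{dist}(I)+\epsilon$, in time $\operatorname{poly}(|I|)+\exp O(\epsilon^{-1}\log\frac1\epsilon)$.
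2. Small distance: $\mathbb E|f-g|\le\operatorname{dist}(I)+\epsilon$ whenever $\operatorname{dist}(I)\le\alpha$, in time
$$
\operatorname{poly}(|I|)+\exp O\Big(\frac{\sqrt\alpha}{\epsilon}\sqrt{1+\frac\alpha\epsilon}\,\log^3\frac1\epsilon\Big).
$$

**Corollary 4.3.** $\mathrm{Test}(\alpha)$ can be solved in time $\operatorname{poly}(|I|)+\exp O(\alpha^{-(\theta-1/2)}\log^3\frac1\alpha)$.

### 4.2 Estimation from a Finite Sample

Let $\hat w$ be the empirical distribution of $N$ soft-labeled samples, and let $\hat I=(\hat w,\eta,f)$.

**Theorem 4.4** (Sample complexity). There is an absolute constant $C_1$ such that, for every instance and every $N\ge C_1\epsilon^{-4}$,
$$
\Pr\big(|\operatorname{dist}(\hat I)-\operatorname{dist}(I)|\le\epsilon\big)\ge0.9 .
$$

We can therefore run our algorithms on $\hat I$. Accuracy $\epsilon/2$ suffices for $\mathrm{Est}(\epsilon)$, and accuracy a small constant times $\alpha$ suffices for $\mathrm{Test}(\alpha)$. The two tasks use $O(\epsilon^{-4})$ and $O(\alpha^{-4})$ samples respectively, with the running times above.

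## 5 Lower Bounds on the Running Time

### 5.1 Packing Small Integers

To match the algorithms, we need a hard packing problem in which many targets are missed and the integers have nearly linear size.

**Lemma 5.1** (Gap packing). For every $\gamma>0$, there are constants $\rho,\Delta>0$ and a polynomial-time reduction as follows. A 3-CNF formula $\varphi$ with $s$ clauses, for $s$ large enough, is mapped to positive integers $M$, $a_1,\dots,a_n$ and $T_1,\dots,T_K$.

1. Size: $K\le M\le s^{1+\gamma}$, every $T_j\in[M,(\Delta+1)M)$, and $\sum_ia_i=\sum_jT_j$.
2. Completeness: If $\varphi$ is satisfiable, the indices can be partitioned into $S_1,\dots,S_K$ with $\sum_{i\in S_j}a_i=T_j$ for all $j$.
3. Soundness: Otherwise, any disjoint sets $S_1,\dots,S_K$ violate at least $\rho K$ of these equations.

### 5.2 From Packing to Calibration

**Proposition 5.2.** Fix $\gamma>0$. Given a 3-CNF formula $\varphi$ with $s$ clauses, for $s$ large enough, and a rational $m\in(0,1/4]$, one can compute in polynomial time a noiseless instance $I$ and a rational $\beta\le4m^2$ such that:

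1. If $\varphi$ is satisfiable, then $\operatorname{dist}(I)=\beta$.
2. Otherwise, $\operatorname{dist}(I)>\beta+m\,s^{-1-\gamma}$.

The baseline $\beta$ is quadratic in $m$, while the gap is linear in $m$. This is why hardness begins at the exponent $1/2$.

**Theorem 5.3** (Lower bounds). Fix $\delta\in(0,1)$. The following hold in the explicit model, even for noiseless instances.

1. Polynomial time: Unless P = NP, no algorithm solves $\mathrm{Est}(\epsilon)$ in time $\operatorname{poly}(|I|,1/\epsilon)$, and none solves $\mathrm{Test}(\alpha)$ in time $\operatorname{poly}(|I|,1/\alpha)$.
2. Estimation: Under ETH, no algorithm solves $\mathrm{Est}(\epsilon)$ in time $\operatorname{poly}(|I|)\cdot\exp O(\epsilon^{-(1-\delta)})$.
3. Testing: Under ETH, no algorithm solves $\mathrm{Test}(\alpha)$ in time $\operatorname{poly}(|I|)\cdot\exp O(\alpha^{-(\theta-1/2)(1-\delta)})$.

An explicit instance can be sampled efficiently. Parts 2 and 3 therefore hold in the soft-label model under the randomized version of ETH.

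**Remark 5.4** (Optimal post-processing). The *upper distance* of [1] restricts $g$ to be a function of $f$. Merging points with equal predictions reduces it to $\operatorname{dist}$, so Theorem 4.2 applies. Our hard instances have injective $f$, so the two distances coincide on them and Theorem 5.3 applies as well.

### 5.3 Multiple Groups

The distance to multicalibration [7] requires $g$ to be calibrated on each of several subsets of $\mathcal X$. For disjoint groups it is a weighted sum of ordinary distances, so part 1 of Theorem 4.2 can be run on each group. Two overlapping groups already rule out an approximation scheme.

**Proposition 5.5.** Fix $\delta\in(0,1/2)$. With two groups, noiseless labels and $f\equiv1/2$, it is NP-hard to decide whether the distance to multicalibration is at most $\delta$ or equal to $1/2$.

## 6 Conclusion

Under ETH, we determined the running-time exponent for additive estimation of the distance to calibration. We did the same for every approximation guarantee between the square root and a constant factor. With soft labels, all of these tasks need only polynomially many samples.

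Some finer questions remain. For additive error $\epsilon$ under a promise $\operatorname{dist}\le\alpha$ with $\epsilon\ll\alpha\ll1$, our bounds do not match. The logarithm of the running time there lies between roughly $\sqrt\alpha/\epsilon$ and $\min\{1/\epsilon,\alpha/\epsilon^{3/2}\}$. We do not claim that $\epsilon^{-4}$ samples are necessary. Our hard instances also have nonuniform weights, and uniform weights with noisy labels may allow faster algorithms.

## A Helper Results

**Lemma A.1** (Quasi-linear PCP [19, 20], with bounded occurrences [21]). There are constants $\Delta_0,\rho_0>0$ and a polynomial-time map with the following properties. It takes a 3-CNF formula $\varphi$ with $s$ clauses to a 3-CNF formula $\psi$ with $t\le s\operatorname{polylog}s$ clauses, in which each variable occurs in at most $\Delta_0$ clauses. If $\varphi$ is satisfiable, so is $\psi$. Otherwise, every truth assignment violates at least $\rho_0t$ clauses of $\psi$.

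Clauses have at most three literals, which we may take to be on distinct variables. By taking disjoint copies, we may assume $t\ge s$.

**Lemma A.2** (Routing [14]). Let $(j_1,\dots,j_{2k-1})=(1,2,\dots,k,\dots,2,1)$. Every permutation $\pi$ of $[B]^k$ can be factored in polynomial time as $\pi_{2k-1}\circ\dots\circ\pi_1$, where $\pi_i$ is a permutation that changes only coordinate $j_i$.

*Proof.* The case $k=1$ is immediate. For $k>1$, let $a'$ denote $a$ without its first coordinate. The bipartite multigraph with an edge from $a'$ to $\pi(a)'$ for each $a$ is $B$-regular. By König's theorem it has a proper edge coloring $\chi$ with colors in $[B]$, computable in polynomial time.

First apply $a\mapsto(\chi(a),a')$. Within each color, $a'\mapsto\pi(a)'$ is a permutation of $[B]^{k-1}$, which we factor by induction. Finally apply $(\chi(a),\pi(a)')\mapsto\pi(a)$. ∎

## B Proofs for Section 3

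**Proof of Lemma 3.1.** Rounding $f$ and $\eta$ changes each of the two terms of $\Phi$ by at most $1/(2q)$. Hence $|\Phi^I(h)-\Phi^{I'}(h)|\le1/q$ for every $h$.

(1) **Recalibration**: The predictor $g=\mathbb E[\eta\mid h]$ is calibrated, and $\mathbb E|g-h|$ is the second term of $\Phi^I(h)$. The triangle inequality gives $\mathbb E|f-g|\le\Phi^I(h)$.

(2) **Rounding**: Since $h$ is a function of $g$, we have $\mathbb E[(\eta-g)\mathbb I(h=v)]=0$ for every $v$. The second term of $\Phi^I(h)$ is thus at most $\mathbb E|g-h|\le1/(2q)$. The first is at most $\mathbb E|f-g|+1/(2q)$. ∎

**Proof of Lemma 3.2.** Let $S$ be the given set of points. Consider the assignments that agree with $z$ outside $S$ and have the same movement cost and the same $q+1$ residuals. They form a nonempty polytope, defined by nonnegativity and $|S|+q+2$ equations in the variables $(z_{xv})_{x\in S}$.

Compute a vertex. It has at most $|S|+q+2$ nonzero entries. Every point of $S$ has at least one, so at most $q+2$ points are split. Assign each of these to an arbitrary grid value. Each such change raises the movement cost by at most $6\tau$ and the sum of absolute residuals by at most $2\tau$. ∎

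**Proof of Lemma 3.3.** (1) **Size**: Keep each point of $I'$ whose weight exceeds $q^{-2}$. Group the other points into *cells* by their value of $(f_x,\eta_x)\in G^2$. Replace a cell of total weight $\mu$ by $\lceil q^2\mu\rceil$ points of equal weight. This leaves at most $q^2+(q+1)^2\le3q^2$ points. Round all weights down to multiples of $q^{-3}$ to obtain $J$.

(2) **Transfer**: The last step changes the weights by at most $3/q$ in $\ell_1$, so it changes $\Phi_c$ by at most $21/q$ for every assignment. We may therefore consider the weights before this step.

An assignment of either instance induces a weighted distribution on $G$ for each cell. Give that distribution to every point of the corresponding cell in the other instance, and leave the heavy points unchanged. This preserves $\Phi_c$. Lemma 3.2 with $\tau=q^{-2}$ restores integrality at cost $O(1/q)$. ∎

## C Proofs for Section 4

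**Proof Sketch**: A plan pays for its own rounding errors, so its cost bounds the true cost from above. For an optimal predictor these extra payments are small, because little weight moves far. The sampling result holds because only the heavy weights and the cell totals matter.

**Proof of Lemma 4.1.** If $x$ has type $(D,u,\tilde w,\tilde r)$, then $0\le w_x-\tilde w\le\sigma\tilde w$ and $|\tilde r-w_x(\eta_x-u)|\le\zeta w_x$. Therefore, for every $v$,
$$
\big|w_x(\eta_x-v)-\tilde r-\tilde w(u-v)\big|\le\zeta w_x+\sigma\tilde w|u-v|. \tag{2}
$$

(1) **From a plan to an assignment**: In a valid plan, match the deposits of each type to its withdrawals. Together with the direct moves, this defines $h$. A deposited point sent to $v$ has movement cost
$$
w_x|f_x-v|\le w_x|f_x-u|+(1+\sigma)\tilde w|u-v| .
$$
This bound and the right side of (2) add up to exactly the point's deposit and withdrawal payments. Direct moves are recorded without error. Thus $\Phi^J(h)$ is at most the cost of the plan.

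(2) **From an assignment to a plan**: Given $h'$, let $v=h'(x)$. Use a direct move if $|f_x-v|<W$. Otherwise, choose the scale $D$ with $D\le|f_x-v|<2D$ and a multiple $u$ of $D$ between $f_x$ and $v$. This hub is near both positions, so we can deposit $x$ there and withdraw it at $v$.

The payments for such a point total at most $(1+2\sigma)w_x|f_x-v|+\zeta w_x$. By (2), its recorded residual is off by at most $\zeta w_x+\sigma w_x|f_x-v|$. The plan is valid and costs at most $\Phi^J_c(h')$.

(3) **Running time**: Sort the decisions by position, which is $f_x$ for a point and $v$ for a withdrawal. The counter $R_v$ can change only at positions within $W$ of $v$. The counter $N_t$ can change only at positions near its hub. Call a counter *active* between the first and last decisions that can change it.

At any time, $O(Wq)$ residual counters are active. There are $O(\log q)$ scales, each with at most five hubs near the current position. Each hub has $O(\log q/(\sigma\zeta))$ types, since $j$ takes $O(\log q)$ values, and each $j$ allows $1/\sigma$ values of $\tilde w$ and at most $4/\zeta$ values of $\tilde r$. Hence $O(Wq+\log^2q/(\sigma\zeta))$ counters are active.

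All rounding steps are powers of two, so $\tilde w\in q^{-3}\mathbb Z$ and $\tilde r\in q^{-4}\mathbb Z$. There are $q^{O(1)}$ decisions, each with $q^{O(1)}$ options. Every counter therefore holds a multiple of $q^{-4}$ of magnitude $q^{O(1)}$.

Run a dynamic program whose state is the vector of active counters. After the last decision that can change $R_v$, charge $|R_v|$. After the last one that can change $N_t$, discard the states with $N_t\ne0$. This finds a cheapest valid plan in the stated time. ∎

**Proof of Theorem 4.2.** Let $q$ be the least power of two with $q\ge C_0/\epsilon$, where $C_0\ge4$ is a large absolute constant. The algorithm builds $J$, applies Lemma 4.1, transfers the assignment to $I'$, and recalibrates.

Let $g^*$ be an optimal calibrated predictor, and let $h^*$ be its rounding to $G$. Apply Lemma 3.3 from $I'$ to $J$ with the price (1), and from $J$ to $I'$ with the price $|f-v|$. Together with Lemmas 3.1 and 4.1, this gives
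$$
\mathbb E|f-g|\le\Phi_c^{I'}(h^*)+O(1/q). \tag{3}
$$
Lemma 3.1 also gives $\Phi^{I'}(h^*)\le\operatorname{dist}(I)+2/q$. It remains to choose parameters for which $\Phi_c^{I'}(h^*)-\Phi^{I'}(h^*)=O(1/q)$.

(1) **Arbitrary distance**: Take $W=2$ and $\sigma=\zeta=1$. The difference is zero, and the sweep takes time $q^{O(q)}$.

(2) **Small distance**: Choose powers of two as follows:

- $\sigma$ is the largest with $\sigma\le\min\{1,1/(\alpha q)\}$;
- $W$ is the least with $W\ge\sqrt{\alpha/\sigma}$;
- $\zeta$ is the largest with $\zeta\le\min\{1,W/(\alpha q)\}$.

Then $W\ge\sqrt\alpha\ge\epsilon\ge4/q$. The rounded prediction $f'$ satisfies $|f'-h^*|\le|f-g^*|+1/q$. Hence $|f'-h^*|\ge W$ implies $|f-g^*|\ge W/2$. If $\operatorname{dist}(I)\le\alpha$, Markov's inequality bounds the probability of this event by $2\alpha/W$. Therefore
$$
\Phi_c^{I'}(h^*)-\Phi^{I'}(h^*)\le3\sigma\Big(\alpha+\frac1q\Big)+\frac{4\zeta\alpha}{W}\le\frac{10}q .
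$$

For the running time, put
$$
\Lambda=q\sqrt{\alpha/\sigma}=O\Big(\frac{\sqrt\alpha}{\epsilon}\sqrt{1+\frac\alpha\epsilon}\Big).
$$
Then $Wq\le2\Lambda$. Since $1/\sigma\le2\max\{1,\alpha q\}\le\alpha q^2$, we also have $1/\sigma\le\Lambda$. Thus
$$
\frac1{\sigma\zeta}\le\frac2\sigma+\frac{2\alpha q}{\sigma W}\le4\Lambda ,
$$
and the sweep takes time $\exp O(\Lambda\log^3q)$.

In both parts, the other steps take time $\operatorname{poly}(|I|,q)\le\operatorname{poly}(|I|)+\operatorname{poly}(q)$. ∎

**Proof of Corollary 4.3.** Choose a rational $\epsilon=\Theta(\alpha^\theta)$ with $\epsilon\le\min\{1,C-1\}\alpha^\theta/2$. Then $\epsilon^2\le\alpha=O(\epsilon)$ and $\alpha+\epsilon<C\alpha^\theta$. Run part 2 of Theorem 4.2. If $\operatorname{dist}(I)\le\alpha$, its output has $\mathbb E|f-g|\le\alpha+\epsilon$. If $\operatorname{dist}(I)\ge C\alpha^\theta$, no calibrated predictor does. ∎

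**Proof of Theorem 4.4.** Take a power of two $q=\Theta(1/\epsilon)$ with a large enough constant, and let $N\ge20q^4$. Let $H=\{x:w_x>q^{-2}\}$, and group the points outside $H$ into cells as in Lemma 3.3. The *summary* of a distribution $\mu$ on $\mathcal X$ lists its weights on the points of $H$ and its total on each cell. It has at most $3q^2$ entries.

Let $V(\mu)$ be the minimum of $\Phi$ over assignments that are integral on $H$, using weights $\mu$ and the rounded $f$ and $\eta$. Averaging an assignment within a cell, with weights $\mu$, preserves $\Phi$. We may thus minimize over assignments that are constant on cells. For each such assignment, $\Phi$ is a 2-Lipschitz function of the summary in $\ell_1$, so $V$ is as well.

If $\mu_x\le2q^{-2}$ for all $x\notin H$, Lemmas 3.1 and 3.2 give
$$
|V(\mu)-\operatorname{dist}(\mu,\eta,f)|=O(1/q). \tag{4}
$$
This condition holds for $w$. By Chebyshev's inequality and a union bound, it fails for $\hat w$ with probability at most $\sum_xq^4w_x/N\le0.05$.

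By Cauchy–Schwarz, the expected $\ell_1$ distance between the summaries of $w$ and $\hat w$ is at most $\sqrt{3q^2/N}\le1/(2q)$. It exceeds $10/q$ with probability at most $0.05$. Outside these two events, (4) and the Lipschitz bound give $|\operatorname{dist}(\hat I)-\operatorname{dist}(I)|=O(1/q)$. ∎

## D Proofs for Section 5

**Proof Sketch**: We turn a formula into the problem of giving weighted edges to their endpoints so that prescribed loads are met. After subdividing the edges, we label them with small integers whose sum at a vertex identifies the incident edges. These integers then become the weights of points with label 1, and each target becomes a point with label 0.

**Proof of Lemma 5.1.** Let $\psi$ be the formula from Lemma A.1, with $t$ clauses. Fix an integer $k$, to be chosen from $\gamma$.

(1) **A load problem**: We build a weighted multigraph with a demand at each vertex.

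- For a variable $y$ occurring in $d_y\ge1$ clauses, create vertices $y^0$ and $y^1$, each of demand $d_y$. Join them by a *variable edge* of weight $d_y$.
- For a clause $Q$ with $l$ literals, create $Q^+$ of demand $l$ and $Q^-$ of demand $l-1$. Join them by $l-1$ parallel edges of weight one.
- If $y=b$ satisfies a literal of $Q$, add edges $y^bQ^+$ and $y^{1-b}Q^-$ of weight one.

There are at most $8t$ vertices. Degrees, weights and demands are at most $\Delta=\max\{\Delta_0+1,5\}$. The total weight and the total demand both equal $4\sum_yd_y-t$.

An *allocation* gives each edge to at most one of its endpoints. A vertex *fails* if the weight it receives differs from its demand.

Suppose $\psi$ has a satisfying assignment. If it sets $y=b$, give the variable edge to $y^b$, give the other edges at $y^b$ to their clause vertices, and let $y^{1-b}$ keep its edges to clause vertices. If $Q$ has $i\ge1$ true literals, give $l-i$ of the parallel edges to $Q^+$ and $i-1$ to $Q^-$. Every edge is allocated and no vertex fails.

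Conversely, given any allocation, set $y=1$ exactly when $y^1$ receives the variable edge. Suppose that neither $Q^+$ nor any vertex of a variable in $Q$ fails. Then $Q^+$ receives some edge $y^bQ^+$. To meet its demand, $y^b$ must receive the variable edge, so $Q$ is satisfied. Each failing vertex accounts for at most $\Delta_0$ clauses. If $\varphi$ is unsatisfiable, at least $\rho_0t/\Delta_0$ vertices therefore fail.

(2) **Subdivision**: Replace each edge of weight $\omega$ by a path of $2k$ *segments* of weight $\omega$. Give its $2k-1$ inner vertices demand $\omega$. The new graph has $K=O_k(t)$ vertices, and its total weight still equals its total demand. The allocation above extends to it by giving each segment to its end nearer the chosen endpoint.

Conversely, take any allocation of the segments. If no inner vertex of a path fails, those vertices hold $2k-1$ of its segments, so at most one original endpoint holds a segment. Give the original edge to that endpoint, if there is one. Leave all other original edges unallocated. A vertex that now fails either failed before or is an endpoint of a path with a failing inner vertex. Hence, if $\varphi$ is unsatisfiable, every allocation of segments has at least $\rho_0t/(2\Delta_0)\ge\rho K$ failures, for a constant $\rho=\rho(k)>0$.

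(3) **Addresses and tags**: Let $B$ be the least integer with $B^k\ge8t$. Give the original vertices distinct addresses in $[B]^k$. Direct the original edges arbitrarily, and color them properly with $2\Delta$ colors. Each color class is a matching, so its tail-to-head map extends to a permutation of $[B]^k$. Factor this permutation by Lemma A.2.

Number the segments of an edge $0,\dots,2k-1$, starting from its tail. If the tail has address $A_0$, give segment $i$ the address $A_i=\pi_i\circ\dots\circ\pi_1(A_0)$. Its *tag* consists of the color, the index $i$, and coordinates $j_i$ and $j_{i+1}$ of $A_i$, where $j_0=j_{2k}=1$. Since the $\pi_i$ are permutations, a segment is determined by its tag and address.

Number the tags by distinct positive integers at most $R=4\Delta kB^2$. For a segment $e$ with tag number $\ell$ and address $A$, define
$$
\kappa(e)=\big(1,\ \ell,\ell^2,\dots,\ell^\Delta,\ A,\ \|A\|_2^2\big).
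$$

*Claim.* If a multiset of segments has the same sum of $\kappa$ as the segments at a vertex $\nu$, then it is the set of segments at $\nu$.

The first coordinate fixes the size of the multiset, which is at most $\Delta$. By Newton's identities, the next $\Delta$ coordinates fix its multiset of tags.

If $\nu$ is an original vertex, all its segments share its address $A_\nu$. The quantity $\sum\|A-A_\nu\|_2^2$ is determined by the sum of $\kappa$, so it is zero for the multiset too. All addresses thus equal $A_\nu$, and the tags identify the segments.

If $\nu$ lies between segments $i-1$ and $i$, their addresses agree outside coordinate $j_i$. The tags fix coordinate $j_i$ of both members of the multiset. Subtract its contribution and apply the same argument to the other coordinates. This determines both addresses and proves the claim.

(4) **Integers**: For each segment $e$ of weight $\omega$, create two items with digit vectors $(\kappa(e),0)$ and $(\kappa(e),\omega)$. For each vertex $\nu$, create a target with digit vector $(\sum_{e\ni\nu}\kappa(e),\ \text{demand of }\nu)$.

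Read these vectors as integers in mixed radix, with the first digit most significant. The other digits of an item are bounded by $R,\dots,R^\Delta$, then by $B$ in each of $k$ positions, then by $kB^2$ and $\Delta$. Give a position with bound $b$ the radix $\Delta b+1$. Adding at most $\Delta$ items then produces no carries.

Let $M$ be the product of these radices. Then
$$
B^{k+2}\le M=O_k\big(B^{k+2+\Delta(\Delta+1)}\big)=O_k\big(t^{1+(\Delta^2+\Delta+2)/k}\big).
$$
The constant $\Delta$ does not depend on $k$. Choosing $k$ large gives $K\le M\le s^{1+\gamma}$ for large $s$. Every target lies in $[M,(\Delta+1)M)$. The items and targets have equal sums, because each $\kappa(e)$ occurs twice on each side and total weight equals total demand.

If $\varphi$ is satisfiable, give $(\kappa(e),\omega)$ to the vertex that receives $e$, and give $(\kappa(e),0)$ to the other end of $e$. All targets are met.

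Conversely, consider any disjoint sets of items. Every item is at least $M$, so a set that meets the target of $\nu$ has at most $\Delta$ items, and no carries occur. By the claim, it has one item from each segment at $\nu$. Its last digits sum to the demand of $\nu$. For each met target $\nu$, allocate to $\nu$ the segments $e$ whose item $(\kappa(e),\omega)$ lies in its set. By disjointness this is an allocation, and no such $\nu$ fails. If $\varphi$ is unsatisfiable, step (2) shows that at least $\rho K$ targets are missed. ∎

**Proof of Proposition 5.2.** Apply Lemma 5.1 with $\gamma/2$. Put $\lambda(v)=v/(1-v)$, and for $j=1,\dots,K$ let
$$
v_j=m(1+j/K)\in(m,2m],\qquad U_j=\frac{T_j}{\lambda(v_j)}\ge\frac M{4m}.
$$
The instance has two kinds of points.

- Item $i$ has weight $a_i$ and label 1. The items have arbitrary distinct predictions in $[0,m)$, for example $m(i-1)/n$.
- Anchor $j$ has weight $U_j$, label 0 and prediction $v_j$.

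Normalize by the total weight $Z=\sum_jT_j/v_j\le K(\Delta+1)M/m$. Define
$$
\beta=\mathbb E[\eta-f]\le\frac{\sum_j(T_j-U_jv_j)}Z=\frac{\sum_jT_jv_j}{\sum_jT_j/v_j}\le4m^2 .
$$
Every calibrated $g$ has $\mathbb Eg=\mathbb E\eta$, and therefore
$$
\mathbb E|f-g|=\beta+2\,\mathbb E(f-g)_+ . \tag{5}
$$

(1) **Completeness**: Give the value $v_j$ to anchor $j$ and to the items of $S_j$. This predictor is calibrated, since $T_j/(T_j+U_j)=v_j$. It is at least $f$ everywhere, so (5) gives $\operatorname{dist}(I)=\beta$.

(2) **Soundness**: Let $g$ be calibrated, and let $g_j$ be its value at anchor $j$. Then $g_j<1$. Put $X_j=U_j\lambda(g_j)$. In any level set of $g$ that contains an anchor, calibration says that the numbers $X_j$ of its anchors sum to the weight of its items. Hence $\sum_jX_j\le\sum_jT_j$. Since $\lambda$ is increasing and $\lambda'\le4$ on $[0,1/2]$,
$$
\sum_j|X_j-T_j|\le2\sum_j(T_j-X_j)_+\le8\sum_jU_j(v_j-g_j)_+ .
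$$
By (5), it follows that
$$
\mathbb E|f-g|-\beta\ge\frac1{4Z}\sum_j|X_j-T_j| . \tag{6}
$$

Call anchor $j$ *good* if $|X_j-T_j|<1/8$, and *bad* otherwise. Since $\lambda'\ge1$, a good anchor satisfies
$$
|g_j-v_j|<\frac1{8U_j}\le\frac m{2M}\le\frac m{2K}.
$$
The values $v_j$ are $m/K$ apart, so good anchors lie in distinct level sets. In particular, the number of good anchors that share a level set with another anchor is at most the number of bad anchors.

If a good anchor is the only anchor in its level set, then $X_j$ is the total weight of the items there. This is an integer, so it equals $T_j$. These item sets are disjoint. By Lemma 5.1, at least $\rho K$ anchors are not of this kind, so at least $\rho K/2$ anchors are bad. Substituting in (6) gives
$$
\mathbb E|f-g|-\beta\ge\frac{\rho K}{64Z}\ge\frac{\rho\,m}{64(\Delta+1)M}>m\,s^{-1-\gamma}
$$
for large $s$, because $M\le s^{1+\gamma/2}$. ∎

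**Proof of Theorem 5.3.** Apply Proposition 5.2 with a rational $\gamma\in(0,\delta]$.

For estimation, take $m=1/4$ and let $\epsilon$ be the largest power of two with $\epsilon\le s^{-1-\gamma}/8$. The two cases differ by more than $2\epsilon$. A solution to $\mathrm{Est}(\epsilon)$ therefore decides $\varphi$, and $1/\epsilon=O(s^{1+\gamma})$.

For testing, let $m\le1/4$ be the largest power of two with $m^{2\theta-1}\le s^{-1-\gamma}/(4C)$, and put $\alpha=4m^2$. If $\varphi$ is satisfiable, then $\operatorname{dist}(I)\le\alpha$. Otherwise,
$$
\operatorname{dist}(I)>m\,s^{-1-\gamma}\ge4Cm^{2\theta}\ge C\alpha^\theta .
$$
Here we used $\beta\ge\sum_jT_j(v_j-m)/Z\ge0$, which holds because the items have predictions below $m$. A solution to $\mathrm{Test}(\alpha)$ therefore decides $\varphi$, and $\alpha^{-(\theta-1/2)}=O(s^{1+\gamma})$.

In both reductions, $|I|$, $1/\epsilon$ and $1/\alpha$ are polynomial in $s$, which proves part 1. An algorithm as in part 2 or 3 would decide $\varphi$ in time $\operatorname{poly}(s)\cdot\exp O(s^{(1+\gamma)(1-\delta)})=2^{o(s)}$, contradicting ETH. ∎

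**Proof of Proposition 5.5.** We reduce from PARTITION. Let the positive integers $a_1,\dots,a_n$ sum to $2T$, and let $L=\lceil3T/\delta\rceil$. Create the following points, with weights given before normalization.

- A point $P$ of label 1 and weight $L$ lies in both groups.
- A point $Q$ of label 0 and weight $L$ lies only in the second group.
- Points of label 0 and weights $L-T,a_1,\dots,a_n$ lie only in the first group.

Calibration on the second group forces either $g(P)=g(Q)=1/2$, or $g(P)=1$ and $g(Q)=0$. In the latter case, calibration on the first group forces $g=\eta$, which is at distance $1/2$ from $f$.

In the former case, the label-0 points of the first group with value $1/2$ must have total weight $L$. Since $L>2T$, this is possible exactly when some of the $a_i$ sum to $T$. When they do, giving the value 0 to the remaining points yields a multicalibrated predictor at distance $T/(2(3L+T))\le\delta$. ∎
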